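# A Dimension-Free Spectral Characterization of the SIS Decay Rate, with Applications to Subgraph Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms that edit a network to stop an epidemic usually bound the spectral radius of its adjacency matrix. This is sufficient for fast extinction, but not necessary. We give a spectral quantity that captures the true extinction rate. Consider the SIS Markov process on a finite undirected network with arbitrary edge rates and unit recovery rates. Let $\gamma$ be its exact exponential decay rate, and let $T_t(u,v)$ be the probability that an infection seeded at $u$ is present at $v$ at time $t$. We prove that
$$e^{-\gamma t}\le\lambda_1(T_t)\le K(\gamma)\,e^{-\gamma t}\qquad\text{for all } t>0,$$
where $K$ depends on $\gamma$ alone. Thus $\lambda_1(T_t)$ determines $\gamma$ up to an additive error $O(\sqrt{\log t/t})$, uniformly over all such networks.

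We also give two randomized algorithms whose benchmark is the optimum of the exact process at the same infection rates. The first removes nodes and edges to reach decay rate $(1-\varepsilon)g$, at cost $O(\varepsilon^{-1}g^{-3}\log^2(3/g))$ times the least cost of reaching $g$. It runs in polynomial time for fixed $g$ and $\varepsilon$. The second assumes a uniform infection rate at most 1 and a target $g\le1/2$. It meets the target and keeps, in expectation, the maximum number of edges up to a factor $O(\log(3/g))$.

**Keywords:** Contact process · Spectral graph theory · Approximation algorithm · Relaxation and rounding · Semidefinite programming

## 1 Introduction

In the SIS model, or contact process, each of the $n$ nodes of a network is healthy or infected. An infected node $u$ recovers at rate 1 and infects a healthy neighbor $v$ at rate $W_{uv}=W_{vu}$. Let $\tau$ be the extinction time when all nodes start infected. The *decay rate*
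$$\gamma=-\lim_{t\to\infty}\tfrac1t\ln\Pr(\tau>t)$$
is determined by the spectrum of a generator with $2^n$ states. The classical bound $\gamma\ge1-\lambda_1(W)$ [9] involves only the largest eigenvalue of an $n\times n$ matrix. When every edge has rate $1/\lambda$, it guarantees fast extinction if $\lambda_1(G)<\lambda$. This led Bazgan, Beaujean and Gourdin [4] to the maximum spectral subgraph problem, which asks for the largest number of edges that can be kept subject to $\lambda_1\le\lambda$.

The spectral radius only stands in for $\gamma$, and it can be very conservative. On a real contact network, Ogura and Preciado [14] report a simulated decay rate of $0.454$ where the bound gives $0.1$. A perfect matching with unit rates has $\gamma=2-\sqrt2$, yet $\lambda_1(W)<1$ holds only after all its edges are deleted. We therefore study the design problems with $\gamma$ itself as the constraint.

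**Definition 1.** Maximum fast-extinction subgraph problem (MFES)

Input: *a graph $G$ whose edges have rate $1/\lambda$, with $\lambda\ge1$, and a target $0<g\le1/2$.*
Output: *a spanning subgraph $H$ with $\gamma(H)\ge g$ and as many edges as possible.*

**Definition 2.** Minimum-cost removal problem (MCR)

Input: *a graph $G=(V,E)$ with arbitrary rates, a set $\mathcal A\subseteq V\cup E$ of removable items with positive costs $c_a$, and a target $0<g<1$.*
Output: *a set $F\subseteq\mathcal A$ of minimum cost with $\gamma(G-F)\ge g$.*

Removing a node means deleting its incident edges. We assume that MCR has a feasible solution.

### 1.1 Related Work

Bazgan et al. [4] obtain an $O(\log^2n)$-approximation for their problem by rounding a semidefinite program. Saha et al. [16] give bicriteria algorithms for minimum removal under the spectral constraint, and Preciado et al. [15] allocate vaccines under it. These guarantees compare with the best spectral solution. The matching example shows that this solution can be arbitrarily worse than the true optimum. For the exact process, Drakopoulos et al. [8] study dynamic curing policies. For the SIR process, Babay et al. [2] round a linear program built from simulated outbreaks, with guarantees that depend on the number of paths. We borrow their use of samples and path constraints.

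On the decay rate itself, Ogura and Preciado [14] improve the classical bound with a matrix of order $n^2$. Long survival on stars is shown in [5,9], and survival bounds for general graphs at large infection rates are given in [17]. Exponential decay in the subcritical phase is known on transitive graphs [1]. We know of no earlier sequence of bounds that converges to $\gamma$ uniformly over all networks.

Our main result, Theorem 1, provides such a sequence. The bound $\lambda_1(T_t)\le ne^{-\gamma t}$ is elementary, and the theorem removes the factor $n$. A matrix describing a bounded time window then determines the decay rate of an arbitrarily large network to any fixed accuracy. The proof cuts long infection paths at places that cannot be bypassed. Such cut points are familiar from the Ornstein–Zernike theory of lattice percolation [6]. Here they must be produced without translation invariance or bounds on the degrees.

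Section 2 sets up the notation. Section 3 treats stars and bounds $\lambda_1(W)$ in terms of $\gamma$. Section 4 proves the main theorem. Sections 5 and 6 give the algorithms for MCR and MFES, and Section 7 lists open questions.

## 2 Preliminaries

A *network* is a graph on $n\ge2$ nodes with a symmetric nonnegative rate matrix $W$ supported on its edges. For matrices, $\le$ is the entrywise order, $\preceq$ is the semidefinite order, $\|\cdot\|$ is the operator norm, and $J$ is the all-ones matrix. If $0\le X\le Y$ then $\|X\|\le\|Y\|$. If $X\ge0$ is symmetric then $\|X\|=\lambda_1(X)$. All constants in $O(\cdot)$ are absolute. We write $\ell(g)=\ln(3/g)$, so that $\ell(g)>1$ for $g\le1$.

We use the graphical representation [12]. A configuration $\omega$ consists of independent Poisson processes: *arrows* from $u$ to $v$ at rate $W_{uv}$, and *marks* at each node at rate 1. A *path* over $[a,b]$ is a right-continuous step function $\pi:[a,b]\to V$ with finitely many jumps, all in $(a,b)$. It is *open* if each jump follows an arrow and no point $(\pi(s),s)$ with $a<s<b$ carries a mark. We write $(u,a)\to(v,b)$ if an open path joins these two points. The nodes infected at time $t$ are those reached in this way from the initially infected nodes. The *transmission matrix* is
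$$T_t(u,v)=\Pr\big((u,0)\to(v,t)\big).$$
Lowering rates or deleting edges cannot decrease $\gamma$.

Call a function of $\omega$ *increasing* if it cannot decrease when arrows are added or marks are erased.

**Theorem.** [11, Thm. 20.4] *(Harris inequality) If $f_1,f_2$ are bounded, and both increasing or both decreasing, then $\mathbb E f_1f_2\ge\mathbb Ef_1\,\mathbb Ef_2$.*

Let $\nu$ be the measure on paths over $[0,t]$ that gives the path through $v_0,\dots,v_j$ with jump times $s_1<\dots<s_j$ the weight $e^{-t}\prod_iW_{v_{i-1}v_i}\,ds_i$. Let $\omega^\pi$ be obtained from $\omega$ by adding the arrows of $\pi$ and erasing the marks on $\pi$. The multivariate Mecke formula [11, Thm. 4.4], together with the independence of marks on and off $\pi$, gives for every measurable $\Phi\ge0$
$$\mathbb E\sum_{\pi\text{ open}}\Phi(\pi,\omega)=\int\mathbb E\,\Phi(\pi,\omega^\pi)\,\nu(d\pi).\tag{1}$$

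*Property 1.* (General bounds) The matrix $T_t$ is symmetric, $T_t\le e^sT_{t+s}$ for $s\ge0$, and $0<\gamma\le1$. Moreover, for all $u,v$ and $t>0$,
$$T_t(u,v)\le e^{-\gamma t}\le\|T_t\|\le ne^{-\gamma t},\qquad e^{-\gamma t}\le\Pr(\tau>t)\le n\|T_t\|.\tag{2}$$

*Proof.* Symmetry follows by reversing time. A path can be extended by a stay of length $s$ with probability $e^{-s}$, which gives $T_t\le e^sT_{t+s}$.

The function $q(t)=\Pr(\tau>t)$ is submultiplicative, so the limit defining $\gamma$ exists and $q(t)\ge e^{-\gamma t}$. Since $q(1)<1$ and $q(t)\ge e^{-t}$, we have $0<\gamma\le1$. Next,
$$\max_{u,v}T_t(u,v)\le q(t)\le\mathbf 1^{\mathsf T}T_t\mathbf 1\le n\|T_t\|\le n^2\max_{u,v}T_t(u,v),$$
so all these quantities decay at rate $\gamma$. By a union bound, $T_{kt}\le T_t^k$. By going back and forth, $T_{2kt}(u,u)\ge T_t(u,v)^{2k}$. Letting $k\to\infty$ gives $\|T_t\|\ge e^{-\gamma t}$ and $T_t(u,v)\le e^{-\gamma t}$. The latter implies $\|T_t\|\le ne^{-\gamma t}$. □

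### 2.1 Computational Complexity

On a single edge of rate $w$, the number of infected nodes is a Markov chain with two transient states. Its decay rate is the smaller root of $\gamma^2-(3+w)\gamma+2=0$. In particular $\gamma=2-\sqrt2$ for $w=1$. In any network, monotonicity then gives
$$W_{uv}\le2/\gamma.\tag{3}$$

Fix $g,\varepsilon\in(0,1)$, give every edge a rate above $2/((1-\varepsilon)g)$, and let $\mathcal A=V$ with unit costs. The sets that achieve decay rate $g$, or even $(1-\varepsilon)g$, are exactly the vertex covers. So MCR is NP-hard to approximate within $1.36$ [7], even with this tolerance.

## 3 Bounding the Rate Matrix

In this section $\ell=\ell(\gamma)$. We first show that a network with a given decay rate cannot have a large spectral radius. This will limit the number of jumps in a typical infection path.

### 3.1 The Case of Stars and Bipartite Graphs

We use a standard drift argument. Write $p(I)=\sum_{v\in I}p_v$.

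**Lemma 1.** *(Drift) Let $p\in[0,1]^V$ be nonzero. Suppose that $\sum_{u\in I,\,v\notin I}W_{uv}p_v\ge3p(I)$ for every $I\subseteq V$ with $p(I)\le k$. Then $k\le2\ell$.*

*Proof.* We may assume $k\ge1$. Let $\mathcal L$ be the generator and $f(I)=1-e^{-p(I)}$. Since $e^x-1\le(e-1)x$ and $1-e^{-x}\ge(1-1/e)x$ on $[0,1]$,
$$\mathcal Lf(I)\ge e^{-p(I)}\Big((1-1/e)\sum_{u\in I,\,v\notin I}W_{uv}p_v-(e-1)p(I)\Big).$$
This is nonnegative when $p(I)\le k$. Otherwise it is at least $-2ke^{-k}$, and $f(I)\ge1/2$. Hence $\mathcal Lf\ge-4ke^{-k}f$ everywhere. As $f\le1$ and $f(\emptyset)=0$, we get $\Pr(\tau>t)\ge f(V)\exp(-4ke^{-k}t)$. Thus $\gamma\le4ke^{-k}\le3e^{-k/2}$. □

**Lemma 2.** *(Local obstructions)*

*(a) Every node $v$ satisfies $\sum_u\min(W_{uv},1)^2\le24\ell$.*

*(b) If all edges have rate $1/\lambda\le1$, then the number of edges between disjoint sets $A$ and $B$ satisfies $e(A,B)\le16\ell\lambda\sqrt{|A||B|}$.*

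*Proof.* (a) Keep only the star at $v$, with rates $w_u=\min(W_{uv},1)$, and let $\sigma=\sum_uw_u^2$. Put $p_v=1$ and $p_u=w_u/3$. If $v\notin I$, the sum in Lemma 1 equals $3p(I)$. If $v\in I$, it is at least $\sigma/3-p(I)$. The lemma therefore applies with $k=\sigma/12$.

(b) Let $m=e(A,B)>0$, $a=m/(2|A|)$ and $b=m/(2|B|)$. By symmetry assume $a\le b$. In the bipartite graph between $A$ and $B$, repeatedly delete a node of $A$ of degree less than $a$ or a node of $B$ of degree less than $b$. Fewer than $m$ edges are lost. Keep only the nonempty subgraph that remains.

Put $p=\sqrt{a/b}$ on its side in $A$, $p=1$ on its side in $B$, and $p=0$ elsewhere. We must show that $\kappa=\sqrt{ab}/\lambda$ is at most $8\ell$, so we may assume $\kappa\ge3$. Let $k=\kappa/4$ and $p(I)\le k$. If $I$ contains no remaining node of $B$, the sum in Lemma 1 is at least $\kappa p(I)$. Otherwise such a node has at least $b-k\sqrt{b/a}$ neighbors outside $I$, and the sum is at least $\kappa-k/\lambda\ge3k$. Hence $k\le2\ell$. □

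### 3.2 From Stars to the Spectral Radius

**Lemma 3.** *(Bounded spectral radius) There is an absolute constant $C$ such that every network satisfies $\|W\|\le R(\gamma)$, where $R(g)=\lceil C\ell(g)/g\rceil$.*

*Proof.* Let $W'_{uv}=\min(W_{uv},1)$. By Lemma 2(a), each node has at most $24\ell$ edges of rate above 1. By (3), $\|W-W'\|\le48\ell/\gamma$. It remains to bound $\|W'\|$.

Let $x\ge0$ be a Perron vector of $W'$, and take a maximum cut $(V_0,V_1)$ for the weights $W'_{uv}x_ux_v$. The part $W''$ of $W'$ crossing the cut has norm $\rho\ge\|W'\|/2$. Assume $\rho\ge2e^2$ and $\delta:=24\ell/\rho^2\le e^{-4}/2$, since otherwise we are done. Put $Q=W''/\rho$. Each column of $Q$ has squared length at most $\delta$, and $\|Q\|=1$. Therefore
$$Q^d(u,v)\le\delta\qquad(d\ge2).\tag{4}$$

We embed an independent percolation model in $\omega$. Its sites are the pairs $(v,i)$ with $v\in V_{i\bmod2}$. A site is open if $v$ has no mark in $[i-1,i+1]$, which has probability $e^{-2}$. The bond from $(u,i)$ to $(v,i+1)$ is open with probability $e^2Q_{uv}$. This is at most $W'_{uv}/2\le1-e^{-W_{uv}}$, so we can arrange that an open bond has an arrow from $u$ to $v$ during $(i,i+1)$.

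A *chain* is a sequence of sites at consecutive times. It is *passable* if its bonds and its interior sites are open. A passable chain with open endpoints yields an open path. By (4) and (2), two sites at time distance $d\ge2$ are thus joined by a passable chain with probability at most
$$b_d=e^4\min(\delta,e^{-\gamma d})\le1/2.$$

Fix a chain $c$ from $(u,0)$ to $(v,N)$ through nodes $v_0,\dots,v_N$. All its sites and bonds are open with probability $e^{-2}\prod_iQ_{v_{i-1}v_i}$. It is then the only such chain between its endpoints, unless two of its sites at distance at least 2 are joined by a passable chain whose interior avoids $c$. These events are independent of the sites and bonds of $c$. By the Harris inequality, none occurs with probability at least $\exp(-2N\sum_db_d)$. Summing over $c$ gives
$$T_N(u,v)\ge e^{-2}Q^N(u,v)\exp\Big(-2N\sum_{d\ge2}b_d\Big)\qquad(u,v\in V_0,\ N\text{ even}).$$
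The restriction of $Q^N$ to $V_0$ has norm 1. Letting $N\to\infty$,
$$\gamma\le2e^4\int_0^\infty\min(\delta,e^{-\gamma s})\,ds=\frac{2e^4\,\delta\,(1+\ln(1/\delta))}{\gamma}.$$
Since $\delta(1+\ln(1/\delta))\le2\sqrt\delta$, this first gives $\delta=\Omega(\gamma^4)$, so that $1+\ln(1/\delta)=O(\ell)$. Substituting back gives $\delta=\Omega(\gamma^2/\ell)$, that is, $\rho=O(\ell/\gamma)$. □

## 4 The Decay Rate in General Graphs

For $0<g\le1$ define
$$h(g)=\Big\lceil\frac2g\ln\frac{36R(g)}{g^2}\Big\rceil,\qquad K(g)=4e^{h(g)+1}.$$
The functions $R$ and $K$ are nonincreasing, and $\ln K(g)=O(\ell(g)/g)$.

**Theorem 1.** *(Spectral characterization) Every network, with decay rate $\gamma$, satisfies*
$$e^{-\gamma t}\le\lambda_1(T_t)\le K(\gamma)\,e^{-\gamma t}\qquad\text{for all }t>0.$$

The lower bound is part of (2). For the upper bound we would like to reverse the inequality $T_{kt}\le T_t^k$. The right-hand side overcounts, because one connection may pass through many different sequences of intermediate nodes. We make the infection pause at each intermediate node, and show that the sequence is then unique with probability at least $2^{-k}$.

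### 4.1 Tame Paths

**Lemma 4.** *(Few jumps) Let $R,m\ge1$ be integers with $\|W\|\le R$. Let $D_m(u,v)$ be the probability that an open path with more than $8Rm$ jumps joins $(u,0)$ to $(v,m)$. Then $\|D_m\|\le e^{-8m}$.*

*Proof.* By (1), $D_m\le\sum_{j>8Rm}(mW)^j/j!$. The norm of the $j$-th term is at most $(eRm/j)^j\le e^{-j}$. □

For the rest of this section let $R=R(\gamma)$ and $h=h(\gamma)$, and let $t\ge1$ be an integer. Call a path of duration $t$ *tame* if, for each $m=1,\dots,t$, it has at most $8Rm$ jumps in its first $m$ time units and at most $8Rm$ jumps in its last $m$ time units. Let $\tilde T(u,v)$ be the probability that a tame open path joins $(u,0)$ to $(v,t)$. Time reversal shows that $\tilde T$ is symmetric.

Disjoint time intervals are independent, so a union bound gives
$$T_t\le\tilde T+\sum_{m=1}^t\big(D_mT_{t-m}+T_{t-m}D_m\big).$$
We have $T_{t-m}\le e^mT_t$. By Lemmas 3 and 4, the sum has norm at most $2\|T_t\|\sum_{m\ge1}e^{-7m}\le\|T_t\|/2$. Hence
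$$\|T_t\|\le2\|\tilde T\|.\tag{5}$$

### 4.2 Proof of Theorem 1

Fix $k\ge1$ and put $S=k(t+h)$. Divide $[0,S]$ into $k$ periods, each consisting of a *block* of length $t$ followed by a *pause* of length $h$. For $\mathbf v=(v_0,\dots,v_k)$, let $\Pi_{\mathbf v}$ be the set of paths that start at $v_0$, are tame in every block, and equal $v_i$ throughout the $i$-th pause.

Let $N_{\mathbf v}$ be the number of open paths in $\Pi_{\mathbf v}$, which is almost surely finite. Let $A_{\mathbf v}$ be the event $N_{\mathbf v}\ge1$. By independence,
$$\Pr(A_{\mathbf v})=e^{-kh}\prod_{i=1}^k\tilde T(v_{i-1},v_i).\tag{6}$$
Let $U_{\mathbf v}$ be the event that $A_{\mathbf v'}$ fails for every $\mathbf v'\ne\mathbf v$ with the same first and last node.

**Step 1: a pause is rarely bypassed.** Fix a deterministic path $\pi\in\Pi_{\mathbf v}$ and a pause $[r,r+h]$ other than the last. Let $B_r$ be the event that, in $\omega$,
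$$(\pi(a),a)\to(\pi(b),b)\quad\text{for some }0\le a<r\text{ and }r+h<b\le S.$$
We claim that $\Pr(B_r)\le1/2$.

Let $p,q\ge1$ be integers. By tameness, $\pi$ has at most $8Rp$ jumps in $[r-p,r]$, even if this interval meets several blocks. So it visits at most $9Rp$ nodes there. Likewise it visits at most $9Rq$ nodes in $[r+h,r+h+q]$.

For nodes $u,v$, consider the event that $(u,a)\to(v,b)$ for some $a\in[r-p,r-p+1]$ and some $b\in[r+h+q-1,r+h+q]$. If it occurs, and $u$ and $v$ have no mark in the respective unit intervals, then $(u,r-p)\to(v,r+h+q)$. By the Harris inequality and (2), its probability is at most $e^2e^{-\gamma(h+p+q)}$. Since $\sum_{p\ge1}pe^{-\gamma p}\le\gamma^{-2}$, the choice of $h$ gives
$$\Pr(B_r)\le e^2e^{-\gamma h}\Big(\sum_{p\ge1}9Rp\,e^{-\gamma p}\Big)^2\le\frac{81e^2R^2}{\gamma^4}\,e^{-\gamma h}\le\frac{e^2}{16}<\frac12.$$

**Step 2: a competing sequence gives a bypass.** Suppose that $\omega^\pi\notin U_{\mathbf v}$. Then some path $\pi'$, open in $\omega^\pi$, agrees with $\pi$ at time 0 and on the last pause, but differs from it throughout another pause $[r,r+h]$. Let $[a,b)$ be the maximal interval containing that pause on which the two paths differ. Then $0<a\le r$ and $r+h<b<S$.

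During $[a,b]$ the path $\pi'$ uses no arrow of $\pi$, because two paths that use the same arrow agree both just before and at its time. During $[a,b)$ it avoids $\pi$, so it meets no mark of $\omega$. The time $b$ is a jump time of $\pi$ or an arrow time of $\omega$, so almost surely no mark occurs at time $b$.

For small $\eta>0$, there are no jumps or marks in $[a-\eta,a)$ or in $(b,b+\eta]$. The restriction of $\pi'$ to $[a-\eta,b+\eta]$ is therefore open in $\omega$, and its endpoints lie on $\pi$. Thus $B_r$ occurs. The events $B_r$ are increasing, so Step 1 and the Harris inequality give
$$\Pr(\omega^\pi\in U_{\mathbf v})\ge2^{-k}\qquad\text{for every }\pi\in\Pi_{\mathbf v}.\tag{7}$$

**Step 3: removing the overcount.** Both $1/N_{\mathbf v}(\omega^\pi)$ and $\mathbf 1[\omega^\pi\in U_{\mathbf v}]$ are bounded decreasing functions of $\omega$. We apply (1), then the Harris inequality with (7), and then (1) again:
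$$\begin{aligned}\Pr(A_{\mathbf v}\cap U_{\mathbf v})&=\int_{\Pi_{\mathbf v}}\mathbb E\,\frac{\mathbf 1[\omega^\pi\in U_{\mathbf v}]}{N_{\mathbf v}(\omega^\pi)}\,\nu(d\pi)\\&\ge2^{-k}\int_{\Pi_{\mathbf v}}\mathbb E\,\frac1{N_{\mathbf v}(\omega^\pi)}\,\nu(d\pi)=2^{-k}\Pr(A_{\mathbf v}).\end{aligned}$$
For fixed $v_0$ and $v_k$, the events $A_{\mathbf v}\cap U_{\mathbf v}$ are disjoint, and each implies $(v_0,0)\to(v_k,S)$. Summing over $v_1,\dots,v_{k-1}$ and using (6) yields
$$T_S\ge(2e^h)^{-k}\,\tilde T^k.$$
Since $\tilde T$ is symmetric, (2) gives $\|\tilde T\|^k\le(2e^h)^k\,n\,e^{-\gamma kt}$. Taking $k$-th roots and letting $k\to\infty$ removes the factor $n$. With (5), we obtain $\|T_t\|\le4e^he^{-\gamma t}$ for integer $t$. For real $t$, use $T_t\le eT_{\lceil t\rceil}$. □

### 4.3 Consequences

As $t\to0$ we have $T_t=I+t(W-I)+O_W(t^2)$, so $-t^{-1}\ln\lambda_1(T_t)$ tends to the classical bound $1-\lambda_1(W)$. Part (a) below says that the same expression, truncated at 0, tends to $\gamma$ as $t\to\infty$, uniformly over networks.

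**Corollary 1.** *Every network, with decay rate $\gamma$, satisfies the following.*

*(a) For $t\ge2$, the number $\gamma_t=\max\{0,-t^{-1}\ln\lambda_1(T_t)\}$ satisfies $0\le\gamma-\gamma_t=O(\sqrt{\ln t/t})$.*

*(b) $\Pr(\tau>t)\le K(\gamma)\,ne^{-\gamma t}$, and $1/\gamma\le\mathbb E\tau\le(\ln n+\ln K(\gamma)+1)/\gamma$.*

*(c) If a symmetric matrix $\Delta\ge0$ of further rates is added to $W$, the new decay rate is at least $\gamma-K(\gamma)\|\Delta\|$.*

*Proof.* (a) Theorem 1 gives $0\le\gamma-\gamma_t\le\min\{\gamma,\,O(\ell(\gamma)/(\gamma t))\}$. Use the first term when $\gamma\le\sqrt{\ln t/t}$ and the second otherwise.

(b) Combine Theorem 1 with (2), and integrate over $t$.

(c) Let $T'_t$ be the new transmission matrix, and write $K=K(\gamma)$. Splitting a path at its first additional arrow gives $T'_t\le T_t+\int_0^tT_s\,\Delta\,T'_{t-s}\,ds$. Hence $\psi(t)=e^{\gamma t}\|T'_t\|$ satisfies $\psi(t)\le K+K\|\Delta\|\int_0^t\psi$. Grönwall's inequality gives $\psi(t)\le Ke^{K\|\Delta\|t}$. □

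## 5 Relaxation and Rounding for Minimum-Cost Removal

Theorem 1 replaces the constraint $\gamma\ge g$ by a semidefinite constraint about a short time window. Within that window, paths with many jumps are negligible, so threshold rounding loses little.

**Theorem 2.** *(Minimum-cost removal) Let $0<\varepsilon<1$ and $M=\min\{n,K(g)\}$. With probability at least $1-1/n$, Algorithm 1 returns a set $F$ with $\gamma(G-F)\ge(1-\varepsilon)g$ whose cost is at most*
$$O\Big(\frac{\ell(g)\ln M}{\varepsilon g^2}\Big)\le O\Big(\frac{\ell(g)^2}{\varepsilon g^3}\Big)$$
*times the optimum of MCR with target $g$. Its expected running time is polynomial in the input size, $1/g$ and $M^{1/\varepsilon}$.*

Set
$$R=R(g),\quad t=\Big\lceil\frac{\ln(8M)}{\varepsilon g}\Big\rceil,\quad\theta=\frac{e^{-(1-\varepsilon)gt}}8,\quad L=16Rt,\quad N=\Big\lceil\frac{4n^4}{\theta^2}\Big\rceil.$$
We draw $N$ independent configurations on $G$ over $[0,t]$. Each item has a variable $z_a\in[0,1]$, fixed to 0 if $a\notin\mathcal A$. An edge $e=uv$ has length $\bar z_{uv}=z_u+z_v+z_e$, and $\bar z(\pi)$ is the total length of the jumps of $\pi$. The other variables are symmetric matrices $X,Y\ge0$ and numbers $\zeta_{suv}\ge0$.

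$$\begin{aligned}\min\quad&\sum_{a\in\mathcal A}c_az_a\\\text{s.t.}\quad&Y\preceq RI,\qquad Y_{uv}\ge W_{uv}(1-\bar z_{uv})\quad\forall\,uv\in E\\&X\preceq2\theta I,\qquad X_{uv}\ge\frac1N\sum_{s=1}^N\zeta_{suv}\quad\forall\,u,v\in V\\&\zeta_{suv}\ge1-\bar z(\pi)\quad\forall\,\pi\text{ from }(u,0)\text{ to }(v,t)\text{ open in sample }s\end{aligned}\tag{SDP$_T$}$$

**Algorithm 1.** Sampling, Relaxation & Threshold Rounding

> **Input:** an instance of MCR and $\varepsilon\in(0,1)$.
> Replace each rate $W_{uv}$ by $\min(W_{uv},3R)$.
> Draw the $N$ samples and compute an optimal solution of (SDP$_T$).
> **return** $F=\{a\in\mathcal A: z_a\ge1/(6L)\}$

*Proof of Theorem 2.* Superscripts $F$ refer to the network $G-F$. Let $F^*$ be an optimal solution. Lemma 3, Theorem 1 and (2) give
$$\|W^{F^*}\|\le R,\qquad\|T^{F^*}_t\|\le Me^{-gt}\le\theta.$$
In particular, capping the rates does not affect $G-F^*$.

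For $F\subseteq\mathcal A$, let $T^{F,L}(u,v)$ be the probability that an open path in $G-F$ with at most $L$ jumps joins $(u,0)$ to $(v,t)$. We estimate each entry of $T^{F^*}_t$, and of each $T^{F,L}$, by its frequency in the samples. There are at most $n^2\,2^{n^2+1}$ such entries. By Hoeffding's inequality, a given estimate errs by more than $\theta/n$ with probability at most $2e^{-8n^2}$. With probability at least $1-1/n$ none does, and we assume this.

*Cost.* Let $z$ be the indicator of $F^*$, let $Y=W^{F^*}$, and let $X=T^{F^*}_t+(\theta/n)J$. Let $\zeta_{suv}$ indicate whether $(u,0)\to(v,t)$ in sample $s$ restricted to $G-F^*$. This solution is feasible for (SDP$_T$), so the relaxation has value at most $c(F^*)$. The output therefore costs at most $6L\,c(F^*)=96Rt\,c(F^*)$, which is the stated bound.

*Decay rate.* Now let $z,X,Y,\zeta$ be the computed solution and $F$ the output. Every edge of $G-F$ has length less than $1/(2L)$. Hence $W^F\le2Y$ and $\|W^F\|\le2R$. It follows that $G-F$ contains no edge whose rate was capped.

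A path in $G-F$ with at most $L$ jumps has length at most $1/2$. If such a path from $(u,0)$ to $(v,t)$ is open in sample $s$, then $\zeta_{suv}\ge1/2$. Thus $T^{F,L}\le2X+(\theta/n)J$. By Lemma 4 with $2R$ in place of $R$, paths with more than $L$ jumps contribute a matrix of norm at most $e^{-8t}\le\theta$. Altogether,
$$\|T^F_t\|\le4\theta+\theta+\theta<e^{-(1-\varepsilon)gt}.$$
By (2), $\gamma(G-F)\ge(1-\varepsilon)g$.

*Running time.* We have $1/\theta\le8e(8M)^{1/\varepsilon}$, and each sample has expected size $O(Rn^2t)$. The path constraints can be separated by shortest-path computations in the samples, so the ellipsoid method applies. The slack in the estimates above absorbs the numerical errors. □

For fixed $g$ and $\varepsilon$ the ratio is a constant. By Sect. 2.1, it cannot be made arbitrarily close to 1 in randomized polynomial time unless NP $\subseteq$ BPP.

## 6 Keeping the Most Edges

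For MFES no tolerance in the decay rate is needed. We show that the relaxation of Bazgan et al. [4], including its degree constraint, has value at least an $\Omega(1/\ell(g))$ fraction of the true optimum. Put $\mu=\lambda/4$, and let $A_{uv}$ be the adjacency matrix of the single edge $uv$. The relaxation is
$$\max\Big\{\sum_{uv\in E}y_{uv}\ :\ \sum_{uv\in E}y_{uv}A_{uv}\preceq\mu I,\quad\sum_{v:\,uv\in E}y_{uv}\le\mu^2\ \ \forall u,\quad y\in[0,1]^E\Big\}.\tag{SDP$_\mu$}$$

We certify the spectral radius by edge labels, as in Lu and Man [13]. Suppose each edge of $H$ has positive *loads* $a_{uv}$ at $u$ and $a_{vu}$ at $v$, with $a_{uv}a_{vu}=1$. Since $2\xi_u\xi_v\le a_{uv}\xi_u^2+a_{vu}\xi_v^2$ for every real vector $\xi$,
$$\lambda_1(H)\le\max_u\sum_{v:\,uv\in E(H)}a_{uv}.\tag{8}$$
The rounding uses alterations, in the manner of [3].

**Algorithm 2.** Randomized Rounding with Alterations

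> **Input:** $G=(V,E)$ and $\lambda\ge1$.
> If $\lambda<4$, **return** a maximum matching of $G$.
> Solve (SDP$_\mu$). Let $Y=\sum y_{uv}A_{uv}$ and $x=(2\mu I-Y)^{-1}\mathbf 1$.
> Let $a_{uv}$ be the point of $[1/\mu,\mu]$ nearest to $x_v/x_u$.
> Sample each edge $uv$ independently with probability $y_{uv}/12$.
> **return** the sampled edges whose endpoints both have sampled load at most $2\mu$.

**Theorem 3.** *(Maximum fast-extinction subgraph) For $\lambda\ge1$, Algorithm 2 runs in polynomial time and always returns a subgraph with decay rate at least $1/2$. Simultaneously for every $0<g\le1/2$, its expected number of edges is at least the optimum of MFES divided by $O(\ell(g))$.*

*Proof.* Let $H^*$ be optimal for target $g$, and write $\ell=\ell(g)$. By Lemma 2(a), $H^*$ has maximum degree at most $24\ell\lambda^2$.

If $\lambda<4$, Vizing's theorem gives a matching with $|E(H^*)|/O(\ell)$ edges. Any matching has decay rate at least $2-\sqrt2$. From now on assume $\lambda\ge4$, so that $\mu\ge1$.

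*Value of the relaxation.* Take a bipartite subgraph of $H^*$ with $m\ge|E(H^*)|/2$ edges and degrees $d_u$. Let $S_i$ and $S'_i$ be the sets of nodes on its two sides with degree in $[2^i,2^{i+1})$. Then $\sum_i2^i|S_i|\le m$ and $\sum_j2^j|S'_j|\le m$. By Lemma 2(b) and the Cauchy–Schwarz inequality,
$$\sum_{i+j=s}e(S_i,S'_j)\le16\ell\lambda\,2^{-s/2}m.$$
Let $s_0$ be the least integer with $2^{s_0/2}\ge110\ell\lambda$. The classes with $i+j\ge s_0$ contain at most $m/2$ edges in total. The other edges form a graph $H'$ in which every edge satisfies $\sqrt{d_ud_v}\le220\ell\lambda$.

Applying (8) with loads $\sqrt{d_v/d_u}$ gives $\lambda_1(H')\le220\ell\lambda=880\ell\mu$. The degrees of $H'$ are at most $384\ell\mu^2$. So the indicator of $H'$ divided by $880\ell$ is feasible, and (SDP$_\mu$) has value at least $|E(H^*)|/(3520\ell)$.

*Rounding.* The Neumann series shows that $x>0$, and we have $Yx\le2\mu x$. Also $a_{uv}a_{vu}=1$ and $a_{uv}\le x_v/x_u+1/\mu$. Together with the degree constraint, this gives
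$$\sum_vy_{uv}a_{uv}\le2\mu+\mu=3\mu.$$
Given that $uv$ is sampled, the load of the other sampled edges at $u$ has mean at most $\mu/4$. It exceeds $\mu$ with probability at most $1/4$, and the same holds at $v$. Each load is at most $\mu$, so $uv$ is kept with conditional probability at least $1/2$. The expected output size is thus at least $\sum y_{uv}/24$.

By (8), the output has spectral radius at most $2\mu=\lambda/2$. The classical bound then gives a decay rate of at least $1/2$. □

By Corollary 1(b), the output has mean extinction time $O(\log n)$. In expectation it keeps an $\Omega(1/\log n)$ fraction of the edges of any subgraph whose mean extinction time is polynomial in $n$.

The order $\ell(g)$ is optimal among algorithms whose output has decay rate at least $1/2$. To see this, take $\lambda=1$ and a star with $k$ edges. With probability at least $e^{-3k}$, a unit of time contains a mark at every node and no arrow. The whole star is therefore feasible for $g=e^{-3k}$. By Lemma 2(a), a subgraph with decay rate at least $1/2$ has only $O(1)$ edges.

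## 7 Conclusion and Perspectives

On undirected networks, the spectral radius of the transmission matrix determines the exact SIS decay rate, with an error that does not depend on the size of the network. Relaxation and rounding can therefore be aimed at the epidemic itself.

Several quantitative questions remain open. Our bound on $K(\gamma)$ is exponential in $1/\gamma$, up to a logarithmic factor in the exponent, because a pause forbids recovery for its whole duration. We do not know whether a polynomial bound holds. Theorem 2 loses a factor $1-\varepsilon$ in the decay rate, and its ratio is polynomial in $1/g$. A ratio polylogarithmic in $1/g$, perhaps at the price of a slightly smaller infection rate, would also handle polynomially long deadlines. Finally, the proofs use symmetric rates and the monotonicity of the SIS process. Directed networks and models with temporary immunity would require other arguments.
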